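# On the tradeoff between branching efficiency and subproblem tractability in a branch-and-price algorithm

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming Algorithms: Branch-and-Price, Column Generation. Analysis of Algorithms: Computational Complexity.

## Abstract

A branching constraint or cut that is nonlinear in the original variables can make the column generation subproblem harder. We prove that the resulting tradeoff is unavoidable in the worst case, and that it can be abrupt. We measure tractability by the number of states per stage of an exact dynamic program, whose stages may be chosen anew at every node. For every $\varepsilon>0$ and every budget $S$ between a fixed polynomial in $J$ and $2^J$, we construct a master of size polynomial in $J$ whose root subproblems are solved by sorting. With $S^{1+\varepsilon}$ states, it is solved by a tree of polynomial size. With $S$ states, every tree has $2^{\Omega(J)}$ leaves, whichever functions of the columns it branches on, provided their values are polynomially bounded integers. This proviso is not needed for trees that use $\sqrt S$ states and never discard columns or cuts. A second construction does not involve dynamic programming. There, one hyperplane branching suffices, but any tree must either be exponential in a size parameter or embed a prescribed 0-1 problem in its exact subproblem. No complexity assumption is used.

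## Introduction

Dantzig-Wolfe decomposition is useful when it is easy to optimize over the subsystems of an integer program. Let the program be

$$[P]\qquad \min\Big\{\sum_j c^jx^j:\ \sum_j A^jx^j\ge b,\ \ x^j\in Q^j\ \ \forall j\Big\},$$

where each $Q^j$ is a set of 0-1 vectors. Its master has a variable $\lambda^j_q$ for each column $q\in Q^j$, and the constraints

$$[M]\qquad \sum_j\sum_{q\in Q^j}(A^jq)\,\lambda^j_q\ge b,\qquad \sum_{q\in Q^j}\lambda^j_q=1\ \ \forall j,\qquad \lambda^j_q\in\mathbb N .$$

Vanderbeck (2000) views branching as enforcing the integrality of a new variable

$$G(\lambda)=\sum_j\sum_{q\in Q^j}\gamma^j(q)\,\lambda^j_q,\qquad \gamma^j:Q^j\to\mathbb Z. \tag{1}$$

We speak of *cardinality branching* when the $\gamma^j$ take values 0 and 1. Vanderbeck's hyperplane and component bound rules are of this kind, as is the rule of Ryan and Foster (1981). He also suggests allowing other values, and notes that master cuts have the same form.

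Once $G$ is bounded in the master, a multiple of $\gamma^j(q)$ enters the reduced cost. Suppose, for example, that the subproblem is a knapsack solved by dynamic programming. A linear $\gamma^j$ only changes the profits. For $\gamma^j(q)=q_1q_n$, the recursion must remember its decision on one item until it reaches the other. Each further product may double the number of states. Vanderbeck observed experimentally that the rules that leave the subproblem unchanged need not give the smallest trees. His paper ends on this tradeoff. It also leaves open whether a branching hyperplane can be chosen so as to be both efficient and tractable.

Much later work addresses the same dilemma. Robust algorithms admit only constraints that preserve the subproblem (Poggi de Aragão and Uchoa 2003), and the scheme of Vanderbeck (2011) keeps the root pricing routine. Subset-row cuts accept additional states (Jepsen *et al* 2008). Limited-memory cuts (Pecin *et al* 2017) and resource-robust cuts (Hoogendoorn and Dalmeijer 2023) ration those states. Yamin, van Hoeve and Ralphs (2026) study how such cuts translate between Dantzig-Wolfe and arc flow models. These works raise the question whether a sufficiently clever rule could always obtain a small tree while respecting a given budget of states.

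Exponential lower bounds are known for linear inequalities in a fixed formulation. They are due to Pudlák (1997) for cutting planes, to Fleming *et al* (2021) for branching with bounded coefficients, and to Gläser and Pfetsch (2023) for general branching. Tradeoffs with the sparsity of the inequalities appear in Razborov (2017) and Basu *et al* (2020). Bodur, Dash and Günlük (2017) show that extended formulations can strengthen cuts. These results do not answer our question, because in (1) every node selects its own nonlinear extension. To our knowledge, no tradeoff between tree size and the state space of the subproblem has been proved.

Section 1 defines the trees that we consider. It also defines the *width* of a subproblem, the least number of states per stage in an exact dynamic program whose stages are fixed within a node.

Section 2 contains the main result. At every budget $S$ from a fixed polynomial up to an exponential, some master has a polynomial tree of width $S^{1+\varepsilon}$, while its trees of width $S$ with polynomially bounded coefficients are all exponential. Thus no polynomial budget is always adequate, and a slightly harder subproblem can save exponentially many nodes. The proof combines the simulation of Fleming *et al* (2021), which builds on Dadush and Tiwari (2020), with a clique-colouring bound. Two further ideas are needed. First, we hide the data in randomly chosen groups of variables, which small dynamic programs seldom interleave. Krajíček (2008) constructs formulas that defeat any single variable order, whereas we must defeat a different order at each node. Second, we pay for the states once for the whole tree, and not once per level.

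Section 3 concerns other pricing methods. We give a master with identical subsystems and a compact linear program for pricing. One hyperplane branching solves it, but every small tree makes the exact subproblem as hard as a prescribed 0-1 problem. In the worst case, therefore, no hyperplane rule is both efficient and tractable.

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$.

## 1 Branch-and-Price Trees and their Width

We state the results for masters with no integer solution. To obtain an optimization problem, add an artificial 0-1 variable of cost one that relaxes all linking constraints. Proving that the optimum is one then amounts to proving the original infeasibility.

**Trees**

A node $u$ has column sets $Q^j_u\subseteq Q^j$ and a list of constraints $G\le t$ *in force*, with $G$ as in (1) and $t\in\mathbb Z$. Its LP is the relaxation of $M$ on these columns, with these constraints. The root has all columns and an empty list. A node is divided in one of two ways.

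- A *master branching* adds $G\le t$ in one child and $-G\le -t-1$ in the other.
- A *subproblem branching* partitions one set $Q_u^j$ into two arbitrary parts, one for each child.

The LP of every leaf must be infeasible. We do not require that a branching cut off any particular LP solution. The *coefficients* of a tree are the values $\gamma^j(q)$ in its master branchings.

A constraint is a *cut* if the opposite child is a leaf. Chvátal-Gomory cuts, and their limited-memory weakenings, arise in this way. A cut may be dropped at any node below the one where it first appears. Similarly, columns are discarded by a subproblem branching in which one child is a leaf. We call such a child an *elimination leaf*.

**The width of a subproblem**

Let $Q\subseteq\{0,1\}^n$ and let $\Gamma$ be a set of functions on $Q$. A *partial solution* on $V\subseteq[n]$ is the restriction to $V$ of a point of $Q$. Two partial solutions $p,p'$ on $V$ are *interchangeable* if they have the same completions $r$ in $Q$, and if $\gamma(p,r)-\gamma(p',r)$ is independent of $r$ for each $\gamma\in\Gamma$. The difference between their reduced costs is then independent of the completion, for all dual values. A dynamic program therefore needs only one state for each class.

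A *scheme* is a rooted binary tree whose leaves are the $n$ variables. The set of variables below a vertex is a *stage*. The *width* of $(Q,\Gamma)$ is the minimum, over all schemes, of the largest number of classes at a stage. Schemes include the usual layered recursions, in any order, as well as nonserial recursions. Adding linear functions to $\Gamma$ does not change the width.

At node $u$, subsystem $j$ gives the pair formed by $Q_u^j$ and the functions $\gamma^j$ of the constraints in force. The *width of a tree* is the largest width of these pairs, over all subsystems and all nodes other than elimination leaves. Omitting those leaves only strengthens our lower bounds.

## 2 The Tradeoff under Dynamic Programming

**Theorem 1**
*For every $\varepsilon>0$ there is a constant $a$ with the following property. For all sufficiently large $J$ and all $S$ with $J^a\le S\le 2^J$, there is an explicit master of encoding size at most $J^a$, with no integer solution, such that:*

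*(i) Each subsystem consists of cardinality equations on disjoint sets of 0-1 variables. Branching on these variables gives a tree of width at most $\sqrt S$.*

*(ii) Cardinality branching gives a tree of width at most $S^{1+\varepsilon}$ with at most $J^a$ leaves.*

*(iii) For every $C\ge1$, every tree of width at most $S$ with coefficients in $[-C,C]$ has at least $2^{J\log J/\log(5CJ)}$ leaves.*

*(iv) Every tree of width at most $\sqrt S$ that uses only master branching and drops no cut has at least $2^{J/3}$ leaves, whatever its coefficients.*

For cardinality branching, including branching on hyperplanes with arbitrarily large normal vectors, (iii) gives $2^{(1-o(1))J}$ leaves. The size of the master and the size of the tree in (ii) are bounded independently of $S$.

We first describe the master and prove (i) and (ii). The lower bounds then follow from three lemmas.

### 2.1 The master

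Put $D=18+\lceil 54/\varepsilon\rceil$, and let $\ell$ be the least integer with $S\le J^{(D-18)\ell}$. Then $1\le\ell\le J$. Set

$$K=J\ell,\qquad H=K-1,\qquad m=J^D,\qquad L=2J^3+1 .$$

The constant $a$ is taken large in terms of $D$ and $\varepsilon$, and $J$ is large in terms of these constants.

There are $K$ *jobs*. Each job $k$ selects a position $v\in[m]$, and each pair $(k,v)$ receives a colour $h\in[H]$. A subsystem $Q^A$ has variables $X_{kv}$, with $\sum_vX_{kv}=1$ for each $k$. A subsystem $Q^B$ has variables $Y_{kvh}$, with $\sum_hY_{kvh}=1$ for each $(k,v)$. The linking constraints

$$X_{kv}+X_{k'v'}+Y_{kvh}+Y_{k'v'h}\le3\qquad (k\ne k';\ \text{all } v,v',h) \tag{2}$$

require the selected pairs to have different colours. As $H<K$, there is no integer solution.

In addition there are $J$ *main subsystems*, each in charge of $\ell$ jobs. For each of its jobs $k$, a main subsystem has an *address register* $k$ of range $m$, and *colour registers* $(k,v)$, $v\in[m]$, of range $H$. A register $c$ of range $w$ consists of 0-1 variables $q_{c,i,s}$, for $i\in[L]$ and $s\in[2w]$. Its value is

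$$n_c(q)=\sum_{i=1}^L\sum_{s=1}^{w}q_{c,i,s}-\frac{w(L-1)}2 .$$

For each $i$, the variables of index $i$ in the address registers of the subsystem form an *address group*. Those in its colour registers form a *colour group*. The set $Q^j$ consists of the vectors in which exactly half of the variables of each of these $2L$ groups equal one. The remaining linking constraints are

$$n_k=\sum_v v\,X_{kv},\qquad n_{kv}=\sum_h h\,Y_{kvh}. \tag{3}$$

The encoding size is $J^{O(D)}$. Processing one group at a time shows that the root subproblems have width at most $\ell mH+1\le J^{D+3}\le\sqrt S$. Master branching on the original variables preserves this width and terminates. This proves (i).

### 2.2 A small tree with a larger state space

Write $N(E)$ for the total weight of a set $E$ of columns. To *exclude* $E$ is to branch on $N(E)\le0$ or $N(E)\ge1$, and to close the second branch. If $E$ lies in one subsystem, that branch places the entire weight of the subsystem on $E$. Let $E_{kvh}$ be the set of columns, in the subsystem of job $k$, with $n_k=v$ and $n_{kv}=h$.

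Suppose that a node forces $N(E_{kvh})=N(E_{k'v'h})=1$, with $k\ne k'$. By (3), we can exclude $X_{kw}=1$ for each $w\ne v$, at the cost of one leaf each. This forces $X_{kv}=1$. The other three variables of (2) are treated likewise, and (2) is violated. Such a node is therefore closed with $O(m)$ leaves.

The tree is built in three phases.

1. Exclude the sets $\{n_k<1\}$, $\{n_k>m\}$, $\{n_k=v,\ n_{kv}<1\}$ and $\{n_k=v,\ n_{kv}>H\}$, for all $k$ and $v$. By (3), each costs one leaf.
2. Exclude all sets $E_{kvh}\cap E_{k'v'h}$ with $k\ne k'$ in the same subsystem. Each costs $O(m)$ leaves.
3. For each $h$, let $U_h=\bigcup_{k,v}E_{kvh}$ and branch on $N(U_h)\le1$ or $N(U_h)\ge2$. In the second branch, branch successively on $N(E_{kvh})\le 0$ or $N(E_{kvh})\ge1$, over the $Km$ pairs $(k,v)$. Stop when two of these sets have weight one.

Phase 3 produces $O(K^2m^2)$ end nodes for each $h$. If fewer than two sets have weight one, then $N(U_h)\le 1$ and the LP is infeasible. If the two sets belong to the same job, they are disjoint and the convexity constraint is violated. Otherwise the node is closed as above.

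One node remains. There, every column of positive weight in a main subsystem belongs to exactly $\ell$ of the sets $U_h$. Hence $K=\sum_hN(U_h)\le H$, and its LP is infeasible. The tree has $O(K^3m^3)\le J^a$ leaves.

**Subproblem modifications**

On $Q^A$ and $Q^B$, all the functions used are linear. On a main subsystem, they depend only on the values $n_k$ and, when $n_k\in[m]$, on $n_{k,n_k}$. Process the address groups one by one, and then the colour groups. Remember the number of ones in the current group, the partial sums of the $\ell$ address registers, and the partial sums of the colour registers that they select. The width is at most

$$(\ell mH+1)\big((Lm+1)(LH+1)\big)^\ell\le J^{D+3+(D+9)\ell}\le J^{2D+12}\,S^{\frac{D+9}{D-18}}\le S^{1+\varepsilon}.$$

The second inequality uses the minimality of $\ell$. The third uses $(D+9)/(D-18)\le1+\varepsilon/2$ and $S\ge J^a$. This proves (ii).

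### 2.3 Dividing the master between two players

Fix a tree as in (iii) or (iv), with $T$ leaves. We may assume that $T\le2^J$. Let

$$\Omega=[m]^K\times[H]^{[K]\times[m]} .$$

For $(x,y)\in\Omega$, Alice knows the positions $x_k$ and Bob knows the colours $y(k,v)$. A *rectangle* is the product of a set of $x$'s and a set of $y$'s. The *collision rectangles* are

$$\{x:\ x_k=v,\ x_{k'}=v'\}\times\{y:\ y(k,v)=y(k',v')\},\qquad k\ne k' .$$

We associate with $(x,y)$ one column of every subsystem. In $Q^A$ and $Q^B$, take the incidence vectors of $x$ and $y$. In each main subsystem, make the following independent random choices, once and for all.

- Select one *active* address group and one *active* colour group uniformly.
- Pair off the other $L-1$ groups of each kind. In each pair, fill the first group with a uniform vector having half of its entries equal to one. Fill the second with the complementary vector.

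The active groups depend on $(x,y)$. To store a value $z\in[w]$ in a register of range $w$, use its $2w$ variables in the active group. Set the first $z$ of the first $w$ variables to one, and the first $w-z$ of the others to one. Each pair of inactive groups contributes exactly $w$ to the sum defining $n_c$, so $n_c=z$. Store $x_k$ in register $k$ and $y(k,v)$ in register $(k,v)$.

These columns belong to their subsystems and satisfy (3). Each inequality (2) is violated only within a collision rectangle. Each component of a column depends on $x$ alone or on $y$ alone. The column of main subsystem $j$ depends only on the parts $x^j,y^j$ that concern its jobs.

By giving weight one to these columns, we regard $G$ in (1) as a function on $\Omega$. Let $\Omega_u$ be the set of pairs whose columns are all available at node $u$. Call $u$ *void* if $\Omega_u=\emptyset$.

Before the random choices are made, fix an optimal scheme for each node and each main subsystem. A scheme *separates* two groups if some stage contains one of them and is disjoint from the other.

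**Lemma 2**
*The random choices have an outcome with the following property. At every node that is neither void nor an elimination leaf, the schemes of all but at most $J/(2D)$ main subsystems separate their two active groups.*

**Proof of Lemma 2**
A stage *splits* a group if it contains some, but not all, of its variables. Call a scheme *crowded* if one of its stages splits more than $12J$ groups.

Consider such a stage $V$ for a set $Q_u^j$, and condition on the choice of active groups. The stage splits inactive groups from at least $6J$ different pairs. Select one split group from each of $6J$ pairs. Interchangeable partial solutions share a completion, so they have the same number of ones in each group. Hence the vector that counts the ones within $V$ in the selected groups takes at most $S$ values on $Q_u^j$.

For the random filling, these counts are independent. Each takes any given value with probability at most $3/4$. To see this, take one variable of the group inside $V$ and one outside. They differ with probability at least $1/2$, and exchanging them then changes the count while preserving the distribution.

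Thus $u$ is non-void with probability at most $S(3/4)^{6J}\le(2/5)^J$. There are fewer than $2^{J+1}J$ schemes. With probability $1-o(1)$, none of the nodes concerned by the lemma has a crowded scheme.

Now take a scheme that is not crowded. Let $V(g)$ be the smallest stage containing group $g$. If $g$ and $g'$ are not separated, then $V(g)$ meets $g'$ and $V(g')$ meets $g$. The two stages are therefore nested, say $V(g)\subseteq V(g')$. One child of $V(g)$ meets $g'$, and by the minimality of $V(g')$ it splits $g'$. For a given $g$, this leaves at most $24J$ possibilities for $g'$.

At most $48JL$ pairs of groups are thus not separated. The active pair is among them with probability at most $48J/L\le1/J$, independently for different subsystems. At a given node, this happens for more than $J/(2D)$ uncrowded schemes with probability at most $2^JJ^{-J/(2D)}$. The sum over fewer than $2^{J+1}$ nodes is $o(1)$. ∎

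Fix such an outcome.

**Frames**

A *protocol* for a subsystem is a binary tree in which, at each vertex, one player divides his or her current set of inputs in two. The inputs are $x^j,y^j$ for a main subsystem, and $x,y$ for $Q^A$ and $Q^B$. Every vertex corresponds to a rectangle. Some leaves are marked *accepted*.

A *frame* consists of one protocol for each of the $J+2$ subsystems. Its *cells* are the rectangles of $\Omega$ obtained by choosing an accepted leaf in every protocol. A *mixture* of two frames takes each protocol from one or the other. A function is *separable* on a rectangle if it has the form $\alpha(x)+\beta(y)$ there.

At each branching, call the child with fewer leaves *light* and the other *heavy*, breaking ties arbitrarily. At a master branching we may assume, after a change of sign, that the light child is $G\ge t+1$.

We assign to each non-void node $u$ a frame $F_u$ whose cells partition $\Omega_u$. We also assign to it a vector space of *admissible* functions, separable on every cell. This space contains the constants and the functions appearing in the LP constraints (2), (3) and $G\le t$ of $u$. The following properties will hold.

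**(F1)** Each protocol has at most $B=3m^{2\ell}$ leaves. A mixture of two frames $F_u,F_{u'}$ has at most $\Pi=S^JJ^{2K}$ cells.

**(F2)** Let $u,u'$ be parent and child, or siblings. A function admissible at both is separable on the cells of every mixture of their frames.

**(F3)** Each master branching has a *ladder* of length at most $\Delta$. This is a sequence of integer functions $g_1,g_2,\dots$, admissible at the light child and its non-void descendants, with

$$\{g_1>0\}=\emptyset,\qquad \{g_{i+1}>0\}\subseteq\{g_i\ge0\},\qquad \{g_i\ge0\}\subseteq\{G>t\}.$$

The last inclusion is an equality for the final function. The ladder may be empty if $\{G>t\}=\emptyset$. The value of $\Delta$ is given below.

**Frames for (iii)**

For $Q^A$ and $Q^B$, the player who knows the column says whether it is available. There is one accepted leaf.

Suppose that a main subsystem has a stage that contains the active address group and avoids the active colour group. Alice knows the partial solution on this stage. She announces its class, or that it has no completion in $Q_u^j$. Bob says whether his part completes it, and the leaf is accepted if it does. There are at most $S$ accepted leaves. By interchangeability, each $\gamma^j$ in force is separable on each of them. If the roles of the groups are reversed, so are those of the players.

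Every other main subsystem is *exposed*: Alice announces $x^j$, and Bob says whether the column is available. There are at most $m^\ell$ accepted leaves, and every function is separable on them.

At an elimination leaf, copy the protocols of the parent, except in the subsystem that was partitioned. Expose that subsystem if it is a main one, and test availability otherwise.

By Lemma 2, each frame exposes at most $J/(2D)+1\le J/D$ subsystems. Since $S\le m^\ell$ and $(m^\ell)^{2J/D}=J^{2K}$, (F1) holds.

The admissible functions are the linear combinations of the constants and the constraint functions listed above. They are sums over the subsystems, and each term is separable on the accepted leaves of its own protocol. This gives (F2).

For the ladder, let $\tau_1>\tau_2>\cdots$ be the values of $G$ on $\Omega$ that exceed $t$, and put $g_i=G-\tau_i$. The constraint of a light child is never dropped: if it is a cut, both children are leaves. Hence (F3) holds with

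$$\Delta=2C(J+2)+1 .$$

**Frames for (iv)**

Here $\Omega_u=\Omega$, all leaves of the protocols are accepted, and $Q^A,Q^B$ need no communication. In a main subsystem, call two inputs of Alice equivalent at $u$ if, for each $\gamma^j$ in force, the difference of their values is independent of Bob's input. Define equivalence for Bob symmetrically. Both partitions are refined as we descend the tree. If the scheme separates the active groups, at least one of them has at most $\sqrt S$ classes.

Alice announces her class at the last node, on the path from the root to $u$, where she has at most $\sqrt S$ classes. Bob does the same. If neither of these two nodes is $u$, Alice also announces $x^j$. There are at most $S$ leaves in the first case and $Sm^\ell$ in the second. By Lemma 2, (F1) holds.

Declare admissible all functions that are separable on each cell. They include the required ones. Siblings have the same frame, and its cells refine those of the parent. This gives (F2).

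The ladder is a binary search, in the spirit of Gläser and Pfetsch (2023). On each cell of the children's frame, write $G=\alpha(x)+\beta(y)$. Let $r(x)$ be the rank of $\alpha(x)$ among the distinct values of $\alpha$, starting from one. Let $r'(y)$ count those values that are at most $t-\beta(y)$. Then $G>t$ exactly when $r>r'$, and $0\le r,r'\le m^K$. With

$$\Delta=\lfloor K\log m\rfloor+1,$$

the functions $\lfloor r/2^i\rfloor-\lfloor r'/2^i\rfloor-1$, for $i=\Delta-1,\dots,0$, form a ladder. Indeed, a difference of at least two at scale $2^i$ implies a difference of at least one at scale $2^{i+1}$, and the other conditions are immediate.

### 2.4 From a tree to a sequence of triangles

A set $Z\subseteq\Omega$ is a *triangle* if its rows $Z(x)=\{y:(x,y)\in Z\}$ are totally ordered by inclusion. Triangles are preserved by intersection with a rectangle. If $\Psi$ is separable on a rectangle, then $\{\Psi>0\}$ meets that rectangle in a triangle.

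A *derivation* is a sequence of triangles that ends with $\Omega$, in which each triangle is contained in a collision rectangle or in the union of two earlier triangles. This is a triangle-dag in the sense of Garg *et al* (2018).

**Lemma 3**
*There is a derivation of length at most $J^K\,\Pi\,T^{\log(2\Delta+2)}$.*

**Proof of Lemma 3**
Say that a set is *derived in a frame* if it is covered by the cells, and its intersection with each cell is already in the sequence.

*A basic step.* Let $Z$ be covered by the cells of a frame $F$, and meet each in a triangle. Suppose that $Z\subseteq Z_1\cup Z_2$. Suppose also that, for some subsystem $j$, each $Z_i$ is a collision rectangle or is derived in a frame that agrees with $F$ outside $j$.

Within a cell of $F$, run the $j$-th protocols of these frames one after the other. At a leaf of the combined protocol, the part of $Z$ is contained in two triangles, each already listed or a collision rectangle. At any other vertex, it is the union of the parts at the two children. Thus $Z$ is derived in $F$ with $O(\Pi B^2)$ new triangles.

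*Moves.* A *claim at $u$* is a set $\Omega_u\cap\{\Psi>0\}$ with $\Psi$ admissible at $u$. It is to be derived in $F_u$. Each of the following moves takes $O(J)$ basic steps.

(a) Derive a claim at $u$ that lies in the union of two sets, each a derived claim at $u$ or a collision rectangle. This is one basic step.

(b) Transfer the claim defined by $\Psi$ from $u$ to a parent, child or sibling $u'$, where $\Psi$ is admissible at both and $Q^j_{u'}\subseteq Q^j_u$ for all $j$. Replace the protocols one at a time. In each mixture, derive the part of $\{\Psi>0\}$ that its cells cover. This is possible by (F2).

(c) At a subproblem branching on subsystem $j$, deduce a claim at the parent from the claims with the same $\Psi$ at its non-void children. For each child, change to the parent's protocols outside $j$, as in (b). One more basic step takes the union.

*The recursion.* Let $\Phi$ be admissible at $u$ and at all its non-void descendants. For $\Psi$ admissible at $u$, put

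$$\langle\Psi\rangle=\Omega_u\cap\big(\{\Phi>0\}\cup\{\Phi=0,\ \Psi>0\}\big).$$

Since $\Omega$ is finite, this is the claim defined by $M\Phi+\Psi$ for a sufficiently large number $M$. We solve the following task recursively.

> Task $(u,\Phi)$: given $\langle0\rangle$, and $\langle G-t\rangle$ for each constraint $G\le t$ in force at $u$, derive $\langle1\rangle$.

Suppose that $u$ is a leaf. Write the linking constraints and the constraints in force as $\Psi_e\le0$. By Farkas' lemma, some nonnegative combination $\sum_e\mu_e\Psi_e$ is positive for every choice of one available column per subsystem. Moreover,

$$\Big\langle\sum_{e\le i}\mu_e\Psi_e\Big\rangle\subseteq\Big\langle\sum_{e<i}\mu_e\Psi_e\Big\rangle\cup Z_i .$$

Here $Z_i$ is the given claim for a constraint in force, a collision rectangle for an inequality (2), and the empty set for (3). Successive moves (a) lead from $\langle0\rangle$ to $\langle1\rangle$.

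At a subproblem branching, transfer the required claims to the non-void children. Solve their tasks with the same $\Phi$, and apply (c).

At a master branching, first transfer the required claims to the light child. There we derive $\langle g_i+1\rangle$ for the successive functions of the ladder. The claim $\langle g_i\rangle$ is available by (a), because it lies in $\langle g_{i-1}+1\rangle$, or in $\langle0\rangle$ when $i=1$. Take $\Phi'=M\Phi+g_i$ with $M$ large, and consider the task of the light child for $\Phi'$. Its inputs are obtained as follows.

- The input $\Omega_u\cap\{\Phi'>0\}$ is $\langle g_i\rangle$.
- The input for an earlier constraint $G'\le t'$ lies in $\langle g_i\rangle\cup\langle G'-t'\rangle$.
- The input for $G\ge t+1$ equals $\langle g_i\rangle$, since $g_i=0$ implies $G>t$.

The output is $\Omega_u\cap\{\Phi'\ge0\}=\langle g_i+1\rangle$. At the end of the ladder we have $\langle G-t\rangle$. If the ladder is empty, this set is $\langle0\rangle$. Transfer it and the other inputs to the heavy child, solve that child's task for $\Phi$, and transfer the result to $u$.

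At the root, take $\Phi=0$. The only input is the empty set, and the output is $\Omega$. Finally, replace the protocols one at a time by trivial ones, so that $\Omega$ itself appears in the sequence.

*Counting.* Let $R=J^{O(D)}$ be the number of linking inequalities, and put $P=2T+R+3$. Apart from recursive calls, at most $P$ moves are made for a leaf, for one function of a ladder, or for the remaining work at a node. Let $c(u)$ be the largest number of moves in a task at $u$, with $c(u)=0$ if $u$ is void. For a light child $u_0$ and a heavy child $u_1$,

$$c(u)+2P\le\Delta\big(c(u_0)+2P\big)+\big(c(u_1)+2P\big).$$

Put $\omega=\log(\Delta+1)\ge1$. For $T_0\le T_1$ we have $\Delta T_0^\omega+T_1^\omega\le(T_0+T_1)^\omega$. Induction bounds the number of moves by $3PT^\omega$. The length is therefore $O(JRB^2)\,\Pi\,T^{\omega+1}$. The first factor is $J^{O(D\ell)}$, which is at most $J^K$ for large $J$. ∎

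### 2.5 Derivations are long

The next lemma is a form of the clique-colouring bound. Its proof uses the approximation method as in Alon and Boppana (1987) and Pudlák (1997), with spread families as in de Rezende and Vinyals (2025). We include the proof because we need the exponent of $m$ to be exactly $K$.

**Lemma 4**
*Let $K\ge3$, $H=K-1$, $m\ge6$ and $\kappa=8K^3\log m$. Every derivation has length at least $\big(m/(\kappa+1)^2\big)^K$.*

We use Janson's inequality (Janson, Łuczak and Ruciński 2000, Theorem 2.14). Let a random set contain elements independently, and let $\mu$ be the expected number of members of a given family that it contains. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members, equal ones included, of the probability that it contains both. Then it contains no member with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

**Proof of Lemma 4**
Identify $x$ with the set $\{(k,x_k):k\in[K]\}$. A *kernel* is a subset of some $x$ with at most $K-1$ elements. Its *domain* is the set of its jobs. It is *rainbow* for $y$ if its elements have distinct colours. Put $\Lambda=(\kappa+1)^K$.

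We go through the derivation, discarding some $x$'s and $y$'s as we proceed. For each triangle $Z$, we assign to every surviving $x$ a kernel $\rho_Z(x)\subseteq x$. At most $\Lambda$ distinct kernels are used for $Z$, and

$$(x,y)\in Z,\ \ x\text{ and }y\text{ surviving}\quad\Longrightarrow\quad\rho_Z(x)\text{ is not rainbow for }y. \tag{4}$$

If $Z$ lies in a collision rectangle, assign its two-element kernel to the $x$'s that contain it, and $\emptyset$ to the others. If $Z\subseteq Z_1\cup Z_2$, assign $\rho_{Z_1}(x)\cup\rho_{Z_2}(x)$. Discard $x$ if this union has $K$ elements. The union then equals $x$, so at most $\Lambda^2$ points are discarded. Now (4) holds, with at most $\Lambda^2$ distinct kernels.

*Finding a spread family.* Suppose that more than $\Lambda=\sum_{I\subseteq[K]}\kappa^{|I|}$ kernels are in use. For some domain $I$, the family $\mathcal F$ of those with domain $I$ has more than $\kappa^{|I|}$ members. Choose an inclusion-maximal $\rho_0$ that is contained in a fraction at least $\kappa^{-|\rho_0|}$ of $\mathcal F$. Then $|\rho_0|<|I|$. Let $\mathcal G$ consist of the members of $\mathcal F$ that contain $\rho_0$. By maximality, any $i$ further elements are contained in a fraction at most $\kappa^{-i}$ of $\mathcal G$.

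Discard each $y$ for which $\rho_0$ is rainbow but no member of $\mathcal G$ is. To estimate the loss, take $y$ uniform and condition on a rainbow colouring of $\rho_0$. As $|I|\le H$, we can give the other jobs $k\in I$ distinct unused target colours $h_k$. The events $y(k,v)=h_k$ are independent and have probability $1/H$. A member $\rho$ is rainbow if these events hold throughout $\rho\setminus\rho_0$. For the family of sets $\rho\setminus\rho_0$,

$$\frac{\bar\Delta}{\mu^2}\le\sum_{i\ge1}\binom Ki\Big(\frac H\kappa\Big)^i\le e^{K^2/\kappa}-1\le\frac{2K^2}{\kappa}.$$

The fraction of $y$'s discarded is thus at most $\exp(-\kappa/(4K^2))\le m^{-2K}$.

*Reducing the kernels.* For $\rho\in\mathcal G$, let $Y_\rho$ be the union of the rows $Z(x)$ over the $x$'s assigned to $\rho$. These sets are nested. Choose $\rho^*$ with the smallest one, and reassign its $x$'s to $\rho_0$. For a surviving $y\in Y_{\rho^*}$, no member of $\mathcal G$ is rainbow, by (4). Hence $\rho_0$ is not rainbow either, and (4) is preserved.

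Each such round decreases the sum of the sizes of the distinct kernels. After at most $K\Lambda^2$ rounds, at most $\Lambda$ kernels remain.

*Conclusion.* Suppose that the length is less than $m^K/\Lambda^2$. Then some $x$ survives, and the fraction of $y$'s discarded is less than $Km^{-K}<e^{-K}$. The kernel $\rho_\Omega(x)$ is rainbow for a fraction at least $H!/H^H\ge e^{-H}$ of all $y$'s. It is therefore rainbow for a surviving $y$, contrary to (4). ∎

**Proof of Theorem 1**
Parts (i) and (ii) were proved in Sections 2.1 and 2.2. Since $K\le J^2$, we have $\kappa+1\le J^7$ for large $J$. Also $\Pi\le J^{(D-16)K}$. Lemmas 3 and 4 give

$$J^{(D-14)K}\le J^{(D-15)K}\,T^{\log(2\Delta+2)},$$

so that

$$\log T\ge\frac{K\log J}{\log(2\Delta+2)}\ge\frac{J\log J}{\log(2\Delta+2)} .$$

In case (iii), $2\Delta+2=4C(J+2)+4\le5CJ$ for $J\ge12$. In case (iv), $2\Delta+2\le J^3$ for large $J$. ∎

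## 3 The Tradeoff under Other Pricing Methods

We now allow any integer coefficients and make no reference to dynamic programming. The master has $K$ identical subsystems $Q$ and a single linking equation, given by a linear function $\sigma$:

$$[\overline M]\qquad \sum_{q\in Q}\sigma(q)\,\lambda_q=b,\qquad\sum_{q\in Q}\lambda_q=K,\qquad\lambda_q\in\mathbb N .$$

Trees use master branching. A node may also discard any column whose weight is below one in all of its LP solutions. Branching on $\gamma$ replaces the subproblem polytope $conv(Q)$ by

$$P_\gamma=conv\{(q,\gamma(q)):q\in Q\}.$$

**Theorem 5**
*Let $U=\{u\in\{0,1\}^p:Fu\ge f\}$ be nonempty, where $F$ has entries in $\{0,\pm1\}$ and $f$ is integer. Let $r\ge\max\{4p,64\}$. There is a master $\overline M$ with no integer solution, with $Q\subseteq\{0,1\}^{2rp}$ and numerical data of $O(r)$ bits each, such that:*

*(i) $conv(Q)$ has an explicit extended formulation of size polynomial in $r$ and the size of $(F,f)$.*

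*(ii) One cardinality branching, defined by a hyperplane, makes both child LPs infeasible.*

*(iii) Every tree with at most $2^{r/2}$ leaves branches, at a node where all columns are still available, on a function $\gamma$ such that $P_\gamma$ has a face affinely isomorphic to $conv(U)$.*

The master has essentially one thin direction, like the knapsacks of Krishnamoorthy and Pataki (2009). The lower bound is an argument on covering by slabs, of the kind used by Dantchev *et al* (2022).

**Proof**
Put $M=2^r$. For $t\in\{0,\dots,M-1\}$, let $g(t)\in\{0,1\}^{2r}$ list the binary digits of $t$ and of $(t-1)\bmod M$. Let $W$ consist of the $2r$ vectors $g(0)$, $g(2^i)$ and $g(M-2^i)$, for $0\le i<r$.

The average of all $g(t)$ is $\frac12\mathbf 1$. The average over those $t$ whose lowest nonzero digit is in position $i$ is the midpoint of $g(2^i)$ and $g(M-2^i)$. Hence $\frac12\mathbf 1\in conv(W)$.

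A column has $p$ segments of length $2r$. Write $e(u)=(u_1\mathbf 1,\dots,u_p\mathbf 1)$ and $Q_0=e(U)$. Let $Q_*$ be the set of vectors with exactly one segment in $W$ and all others in $\{\mathbf 0,\mathbf 1\}$. Set $Q=Q_0\cup Q_*$, so that $|Q|\le2^p(rp+1)$.

*Part (i).* Let $\hat U=\{u\in[0,1]^p:Fu\ge f\}$. We show that $e(\hat U)\subseteq conv(Q)$. If $u\in[0,1]^p$ has a component equal to $1/2$, then $e(u)\in conv(Q_*)$.

Given $u\in\hat U$, let $v$ be a nearest 0-1 vector and put $\delta_i=|u_i-v_i|\le1/2$. If $\sum_i\delta_i\ge1/2$, then $\delta$ is a convex combination of nonzero points of $\{0,1/2\}^p$. Hence $e(u)\in conv(Q_*)$. Otherwise $Fv>f-\frac12\mathbf 1$, so $v\in U$. As $\delta\in conv(\{0,1/2\}^p)$, we then have $e(u)\in conv(Q_*\cup\{e(v)\})$.

Consequently $conv(Q)$ is the convex hull of $e(\hat U)$ and of the $2rp$ cubes whose vertices form $Q_*$. The convex hull of a union of polytopes has an explicit extended formulation of size polynomial in their total description (Balas 1998). This proves (i).

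*Part (ii).* In each segment, subtract the number encoded by the first $r$ digits from the number encoded by the last $r$. Let $\sigma(q)$ be the sum of these differences. It is $0$ on $Q_0$, and it is $-1$ or $M-1$ on $Q_*$. Call these three sets of columns *levels*, and denote their weights by $N_0$, $N_-$ and $N_+$.

Take $K=M/4$ and $b=M(K/4+1/2)-K$. The sum of the two master equations is

$$N_0+MN_+=M(K/4+1/2).$$

As $0\le N_0\le M/4$, every LP solution has $K/4+1/4\le N_+\le K/4+1/2$. Since $K/4$ is an integer, branching on the weight $N_+$ of $\{q:\sigma(q)\ge1\}$ proves (ii).

*Part (iii).* The weights $N_0=K/4$, $N_+=K/4+7/16$ and $N_-=K/2-7/16$ satisfy both equations, and each is at least $K/4$. Put $w=K/(8|Q|)$. The assumptions on $r$ give $w\ge2^{r/2}$.

Select one column in each level. Give every other column an independent uniform weight in $[w,2w]$. Give each selected column the rest of the weight of its level. This defines a random LP solution $\lambda$, all of whose components are at least $w$.

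Suppose that $\gamma$ is not constant on some level. Then $\sum_q\gamma(q)\lambda_q$ is an affine function of the independent weights, with a nonzero integer coefficient. It lies in a given interval $(t,t+1)$ with probability at most $1/w$. The tree has fewer than $w$ branchings. So some outcome $\lambda$ is cut off by none of the branchings on such functions.

Follow this $\lambda$ down from the root. No column is discarded on its path, since all its weights exceed one. It cannot reach a leaf, so it is cut off by a function $\gamma$ that is constant on each level.

If $\gamma$ were an affine function of $\sigma$, its values at $\sigma=0$ and $\sigma=-1$ would make both coefficients integers. Then $\sum_q\gamma(q)\lambda_q$ would be an integer, which it is not. Hence $1$, $\sigma$ and $\gamma$ span all functions that are constant on the levels. In particular they span the indicator of $Q_0$. Maximizing this indicator over $P_\gamma$ defines a face affinely isomorphic to $conv(U)$. ∎

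Take for $U$ the stable sets of a graph on $p$ vertices. The root subproblem is a compact linear program, while linear optimization over $P_\gamma$ contains the maximum weight stable set problem. For the graphs of Göös, Jain and Watson (2018), every extended formulation of $conv(U)$ has size $2^{\Omega(p/\log p)}$. The same bound then holds for $P_\gamma$.

## 4 Further Remarks

The lower bound of Theorem 1 does not come from moving an exponential computation from the tree into the subproblem. If $S=J^k$ for a constant $k\ge a$, the tree in (ii) has polynomially many nodes, and all its subproblems are solved in polynomial time. Lowering the budget from $J^{k(1+\varepsilon)}$ to $J^k$ states makes every tree with polynomially bounded coefficients exponential.

The instances are constructed for the proof. We claim neither that cutting stock or routing instances behave in this way, nor that a standard selection heuristic finds the small tree. Both theorems concern exact subproblems for the given decomposition, solved for arbitrary objectives. They do not cover a relaxation of the subsystem. Width also takes no account of dominance for particular dual values.

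Two questions remain open. The first is whether the bound on the coefficients can be removed from Theorem 1(iii). The second is whether Theorem 1 extends to arbitrary acyclic pricing networks, in which the order of the decisions depends on the path and a column may be represented by several paths.
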